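\documentclass[aps,onecolumn,notitlepage,longbibliography]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\etrain}{\avg{\mathcal{E}_{\mathrm{train}}}}
\newcommand{\etest}{\avg{\mathcal{E}_{\mathrm{test}}}}
\newcommand{\ebias}{\avg{\mathrm{Bias}^2[\hat y]}}
\newcommand{\evar}{\avg{\mathrm{Var}[\hat y]}}

\begin{document}

\title{An elementary proof of the bias-variance decomposition\\ for regression with random linear features}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Regression with random linear features is a basic example of a model whose variance can fall as fit parameters are added. Rocks and Mehta obtained its training error, test error, bias, and variance in closed form by the cavity method. Other routes to these expressions rely on free probability or on deterministic equivalents for random matrices. Here, we give a short proof that uses no resolvent asymptotics, fixed-point equation, or limiting spectrum. For a linear teacher, the only tools are rotational symmetry, moments of $\chi^2$ variables, and one Gaussian integration by parts. The difficult quantity, the bias in the interpolation regime, comes from a single linear equation, which we find by evaluating one trace in two ways. A rotation of the training set then reduces every nonlinear teacher with finite label variance to a linear one. The proof covers all three regimes and both orders of the ridge-less and thermodynamic limits.
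\end{abstract}

\maketitle

\section{Introduction}

The test error of a regression model is a sum of three terms~\cite{Geman1992}. The squared bias is the error of the prediction averaged over training sets, the variance measures fluctuations about that average, and the noise is what no model can predict. Classically, adding fit parameters trades bias for variance. Once a model can interpolate its training data, however, further parameters may lower the test error again, a behavior known as double descent~\cite{Belkin2019}.

Solvable models show how bias and variance produce this behavior. For a two-layer linear network with a fixed random first layer, Rocks and Mehta~\cite{RM} found the full decomposition in closed form, extending their earlier work~\cite{RM0}. Their solution has three regimes, and only the variance diverges at the interpolation boundary. It is derived by the cavity method under a self-averaging ansatz.

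This model and its relatives have also been analyzed with replicas~\cite{ZV}, operator-valued free probability~\cite{AP}, deterministic equivalents~\cite{LD,Bach}, and the $S$-transform~\cite{AZP}. For Gaussian data, test errors can often be computed more simply from the mean of an inverse Wishart matrix~\cite{BF,BHX}. The obstacle to an equally simple treatment of the whole decomposition is the bias. One must average the prediction over training sets with the first layer held fixed, and only then square it. In the interpolation regime, this average depends on every singular value of the first layer. The usual approach is to approximate it by a resolvent and then average over the spectrum. Here, we show that both steps can be skipped.

\subsection*{Summary of Major Results}

\begin{itemize}
\item We prove the expressions of Ref.~\onlinecite{RM} for the training error, test error, bias, and variance in all three regimes, for any teacher nonlinearity that gives the labels finite variance.
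\item We express the bias in the interpolation regime through the mismatch between the subspaces spanned by two independent training sets, and determine this mismatch from one linear equation.
\item We justify treating the nonlinear part of the labels as noise by an explicit rotation of the training set. The estimate that controls this replacement also lets us exchange the ridge-less and thermodynamic limits.
\end{itemize}
The complete proof is in Appendices~\ref{app:linear} and~\ref{app:nonlinear}. Section~\ref{sec:compare} compares it with earlier derivations and credits the ideas it borrows.

\section{Theoretical Setup}

We use the model and definitions of Ref.~\onlinecite{RM}.

\subsection{Data Distribution (Teacher Model)}

An input $x\in\mathbb{R}^{N_f}$ receives the label
\begin{equation}
y=y^*(x)+\varepsilon,\qquad y^*(x)=\frac{\sigma_\beta\sigma_X}{\avg{f'}}\,f\Big(\frac{x\cdot\beta}{\sigma_\beta\sigma_X}\Big),
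\end{equation}
where $x\sim\mathcal N(0,\sigma_X^2I/N_f)$, $\beta\sim\mathcal N(0,\sigma_\beta^2I)$, and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ are independent. Brackets around a function denote its average over a standard normal argument $h$. We read $\avg{f'}$ in its integrated form $\avg{hf(h)}$, so that $f$ need not be differentiable, and assume it is nonzero. We also require
\begin{equation}\label{eq:H}
\int_{-\infty}^{\infty} f(t)^2e^{-c|t|}\,dt<\infty\quad\text{for some }c>0.
\end{equation}
This holds whenever the labels have finite ensemble variance for even one value of $N_f$ (see Appendix~\ref{app:labels}). The strength of the nonlinear part of the teacher is
\begin{equation}
\sigma_{\delta y^*}^2=\sigma_\beta^2\sigma_X^2\,\Delta f,\qquad \Delta f=\avg{f^2}/\avg{f'}^2-1 .
\end{equation}

\subsection{Model Architecture (Student Model)}

The student predicts $\hat y(x)=x\cdot\hat\beta$ with $\hat\beta=W\hat w$. The $N_f\times N_p$ matrix $W$ has independent $\mathcal N(0,\sigma_W^2/N_p)$ entries and is independent of the teacher and the data. Only $\hat w\in\mathbb{R}^{N_p}$ is trained.

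\subsection{Fitting Procedure}

A training set $\mathcal D$ holds $M$ independent data points from the same teacher. Its inputs form the rows of $X$ and its labels form the vector $y$. With $Z=XW$, ridge regression gives
\begin{equation}
\hat w=(\lambda I+Z^TZ)^{-1}Z^Ty .
\end{equation}
At $\lambda=0$ we use the limiting value $\hat w=Z^+y$, where $Z^+$ is the Moore-Penrose pseudoinverse.

\subsection{Model Evaluation and Bias-Variance Decomposition}

Let $\E$ average over all randomness, including a fresh test input $x$. Let $\E_{\mathcal D}$ average over the training set alone, with $\beta$, $W$, and $x$ fixed. The four quantities of interest are
\begin{equation}
\begin{aligned}
\etrain&=\tfrac1M\E\norm{y-Z\hat w}^2, &\qquad \etest&=\E\big[(\hat y(x)-y^*(x))^2\big]+\sigma_\varepsilon^2,\\
\ebias&=\E\big[(\E_{\mathcal D}\hat y(x)-y^*(x))^2\big], & \evar&=\E\big[(\hat y(x)-\E_{\mathcal D}\hat y(x))^2\big].
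\end{aligned}
\end{equation}
In the thermodynamic limit, $M\to\infty$ while $N_f/M\to\alpha_f$ and $N_p/M\to\alpha_p$, with $0<\alpha_f,\alpha_p<\infty$.

\section{Analytic Expressions}

The smallest of $\alpha_f$, $\alpha_p$, and $1$ selects the regime. In each regime, the solution is described by two numbers $b$ and $v$:
\begin{equation}\label{eq:bv}
(b,v)=\begin{cases}
\Big(0,\ \dfrac{\alpha_f}{1-\alpha_f}\Big) & \text{if }\alpha_f<\alpha_p,1,\\[3mm]
\Big(\dfrac{\alpha_f-\alpha_p}{\alpha_f},\ \dfrac{\alpha_p}{1-\alpha_p}\Big) & \text{if }\alpha_p<\alpha_f,1,\\[3mm]
\Big(\dfrac{\alpha_p(\alpha_f-1)^2}{\alpha_f(\alpha_f\alpha_p-1)},\ \dfrac1{\alpha_f-1}+\dfrac1{\alpha_p-1}\Big) & \text{if }1<\alpha_f,\alpha_p.
\end{cases}
\end{equation}

\begin{theorem}
Let $\sigma_{\mathrm{eff}}^2=\sigma_\beta^2\sigma_X^2b+\sigma_{\delta y^*}^2+\sigma_\varepsilon^2$. In each of the three regimes, the thermodynamic limits at $\lambda=0$ are
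\begin{equation}\label{eq:main}
\begin{aligned}
\etrain&\to[1-\min(1,\alpha_f,\alpha_p)]\,\sigma_{\mathrm{eff}}^2, &\qquad \etest&\to(1+v)\,\sigma_{\mathrm{eff}}^2,\\
\ebias&\to\sigma_\beta^2\sigma_X^2b+\sigma_{\delta y^*}^2, & \evar&\to v\,\sigma_{\mathrm{eff}}^2 .
\end{aligned}
\end{equation}
For $0\le\lambda\le1$, each quantity differs from the stated value by at most $C\lambda+o(1)$, where neither the constant $C$ nor the $o(1)$ term depends on $\lambda$. The same values therefore result if $\lambda\to0$ before, after, or together with $M\to\infty$.
\end{theorem}

Substituting Eq.~\eqref{eq:bv} into Eq.~\eqref{eq:main} gives the twelve expressions in Sec.~III of Ref.~\onlinecite{RM}. In the interpolation regime, the substitution uses
\begin{equation}\label{eq:algebra}
1+v=\frac{\alpha_f\alpha_p-1}{(\alpha_f-1)(\alpha_p-1)},\qquad
(1+v)b=\frac{\alpha_p(\alpha_f-1)}{\alpha_f(\alpha_p-1)},\qquad
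vb=\frac{\alpha_p(\alpha_f-1)(\alpha_f+\alpha_p-2)}{\alpha_f(\alpha_p-1)(\alpha_f\alpha_p-1)}.
\end{equation}
For a linear teacher at $\lambda=0$, the proof also gives exact finite-size formulas, Eqs.~\eqref{eq:under} and~\eqref{eq:over}. The only quantities not found exactly are the bias and variance in the interpolation regime, where the error is $O(M^{-1/2})$.

\section{Phase Transitions and the Mismatch Between Training Sets}

In the interpolation regime, the rows of $Z$ span an $M$-dimensional subspace of $\mathbb{R}^{N_p}$. Let $\Pi$ be the orthogonal projection onto it, and let $\Pi'$ be the projection for a second training set with the same $W$. We call $T=\E\Tr[\Pi(I-\Pi')]$ the mismatch. Appendix~\ref{app:bias} shows that, to leading order,
\begin{equation}\label{eq:harmonic}
b\simeq\frac{N_f-M-T}{N_f},\qquad \frac1T\simeq\frac1M+\frac1{N_f-M}+\frac1{N_p-M}.
\end{equation}
Comparison with Eq.~\eqref{eq:bv} gives $1+v\simeq M/T$. The last two terms in Eq.~\eqref{eq:harmonic} correspond to the two interpolation transitions, and $T/M$ vanishes as either one is approached. The variance contains $M/T$ and diverges. The bias is linear in $T$ and joins continuously onto its underparameterized value.

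The third transition has a different origin. When $\min(N_f,N_p)<M$, the ridge-less predictor depends on $W$ only through its column space. This space stops growing at $N_p=N_f$, so the bias levels off there and neither error diverges.

\section{Comparison to Earlier Derivations}\label{sec:compare}

The cavity derivation~\cite{RM} solves for five susceptibilities through a cubic equation, then solves two further linear systems, and selects branches by positivity. Our bias is also the term $B+V_P$ in the decomposition of Adlam and Pennington~\cite{AP}, specialized to a linear activation. They compute it with operator-valued free probability. The shortest calculation we know is that of Atanasov, Zavatone-Veth, and Pehlevan~\cite{AZP}. It needs little algebra once deterministic equivalence and the $S$-transform calculus are available, and a complete proof along those lines must establish these tools. Bach~\cite{Bach} gives a rigorous analysis of the test error for a linear teacher, using asymptotic equivalents for traces with one and two resolvents. His bias is conditional on $X$ and so differs from ours. These frameworks apply to more general models than our argument, which depends on isotropic Gaussian matrices. We do not rederive the finite-$\lambda$ solution or the previously known Hessian spectrum, which are also discussed in Ref.~\onlinecite{RM}.

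The closest work in technique is that of Derezi\'nski, Liang, Liao, and Mahoney~\cite{DLLM}. They start from the leave-one-out formula for a projection that we use in Eq.~\eqref{eq:loo}. With the Hanson-Wright inequality and a stable rank condition, they show that $\E_{\mathcal D}[I-\Pi]$ is close to $(I+\gamma W^TW)^{-1}$, where $\gamma$ solves an implicit equation. Where such an approximation holds, the Marchenko-Pastur law then yields the bias. We need neither the approximation nor the law, because we leave $W$ random throughout. The denominator in the leave-one-out formula is then exactly a product of two $\chi^2$ variables. The mean of the numerator is an affine function of $T$, up to lower-order terms, by Stein's integration by parts~\cite{Stein}. We have not seen this way of closing the calculation elsewhere.

Several other ingredients are borrowed. Writing the squared bias with two training sets follows Refs.~\onlinecite{RM,RM0}. The inverse Wishart computations follow Refs.~\onlinecite{BF,BHX}, and the splitting of a Gaussian matrix into independent blocks is used similarly in Refs.~\onlinecite{HMT,Jacot}. The symmetry argument that diagonalizes an expected projection is standard; see, e.g., Ref.~\onlinecite{DR}. That a nonlinear link acts as noise for Gaussian inputs goes back to Brillinger~\cite{Brillinger} and is used in Refs.~\onlinecite{RM0,AP}. Our coupling proves this for the present model through rotational invariance, itself a familiar tool for single-index models~\cite{Bellec}. The only results we quote about random matrices are two tail bounds on extreme singular values, Eq.~\eqref{eq:tails}. They are not needed for a linear teacher at $\lambda=0$.

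\section{Conclusions}

The bias-variance decomposition of the random linear features model can be proved without finding the spectrum of any matrix. The training and test errors reduce to moments of $\chi^2$ variables, the bias to one linear equation for the mismatch, and the nonlinear teacher to a linear one. Equation~\eqref{eq:harmonic} has one term for each dimension of the model. It would be interesting to see whether the same argument treats deeper random linear networks, with one more term for each layer.

\appendix

\section{Derivations for a Linear Teacher}\label{app:linear}

\subsection{Notational Conventions}

\begin{itemize}
\item We write $n=M$, $d=N_f$, $p=N_p$, and $k=\min(d,p)$, and take $n$ large. The norm of a matrix is its operator norm. A vector or matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. Statements about rank hold almost surely.
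\item We measure labels in units of $\sigma_\beta\sigma_X$ and rescale so that $x$, $X$, and $W$ are standard and $\beta\sim\mathcal N(0,I/d)$. Then $y^*(x)=f(x\cdot\beta)/\avg{f'}$, and the ridge parameter becomes $\mu=\lambda dp/(\sigma_X^2\sigma_W^2)$. In these units, we set $s^2=\sigma_\varepsilon^2+\Delta f$.
\item We define $R=\E\norm{\hat\beta-\beta}^2$ and $B=\E\norm{\E_{\mathcal D}\hat\beta-\beta}^2$, so that $\evar=R-B$.
\end{itemize}

Throughout this appendix, $\lambda=0$ and the labels are $y=X\beta+s\xi$, with $\xi$ an independent standard vector. We prove that
\begin{equation}\label{eq:goal}
B\to b,\qquad R\to b+v(b+s^2),\qquad \etrain\to[1-\min(1,\alpha_f,\alpha_p)](b+s^2).
\end{equation}
For a linear teacher, $\ebias=B$ and $\etest=R+s^2$, so this is Eq.~\eqref{eq:main}.

\subsection{Two Basic Facts}

Let $A$ be an $m\times\ell$ matrix of rank $m$. Its $a$th row has a component $q_a$ orthogonal to the other rows. The $a$th column of $A^+$ is
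\begin{equation}\label{eq:dual}
A^+e_a=q_a/\norm{q_a}^2,
\end{equation}
because the right side lies in the row space and $A$ maps it to $e_a$. If $A$ is standard, then $\norm{q_a}^2\sim\chi^2_{\ell-m+1}$. Recall that $1/\chi^2_j$ has mean $1/(j-2)$ and second moment $1/[(j-2)(j-4)]$. By rotational invariance, for any fixed $u$,
\begin{equation}\label{eq:chi}
\norm{A^+u}^2\sim\frac{\norm u^2}{\chi^2_{\ell-m+1}},\qquad\text{and hence}\qquad \E(AA^T)^{-1}=\frac{I}{\ell-m-1}\quad(\ell\ge m+2).
\end{equation}

Next, let the columns of $V$ be an orthonormal basis of the column space of $W$ if $k<n$, and of the row space of $X$ if $n<k$. In both cases,
\begin{equation}\label{eq:factor}
Z=GH,\qquad Z^+=H^+G^+,\qquad\text{where } G=XV,\quad H=V^TW,
\end{equation}
since $G$ has full column rank and $H$ has full row rank. If $k<n$, then $G$ is standard and independent of $W$, and $H$ has the singular values of $W$. If $n<k$, then $H$ is standard and independent of $X$, and $G$ is square with $GG^T=XX^T$.

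\subsection{Underparameterized Regimes ($k<n$)}

Here $W=VH$, so $\hat\beta=VG^+y$. Let $\beta_\perp=\beta-VV^T\beta$. Then $y=GV^T\beta+\zeta$, where $\zeta=X\beta_\perp+s\xi$. Given $\beta$ and $W$, the vector $\zeta$ is independent of $G$ and has independent centered entries of variance $\norm{\beta_\perp}^2+s^2$. We have
\[
\hat\beta-\beta=-\beta_\perp+VG^+\zeta,\qquad y-Z\hat w=(I-GG^+)\zeta .
\]
Applying Eq.~\eqref{eq:chi} to $G^T$ gives
\begin{equation}\label{eq:under}
B=\E\norm{\beta_\perp}^2=1-\frac kd,\qquad R-B=\frac{k}{n-k-1}(B+s^2),\qquad \etrain=\Big(1-\frac kn\Big)(B+s^2).
\end{equation}
This proves Eq.~\eqref{eq:goal} in the first two regimes.

\subsection{Interpolation Regime ($n<k$): Training and Test Errors}

The training error is zero because $Z$ has rank $n$. Complete $V$ to an orthogonal matrix $(V,V_\perp)$ depending only on $X$, and let $H_\perp=V_\perp^TW$. The matrices $H$ and $H_\perp$ are standard, independent of each other, and independent of $(X,\beta,\xi)$. By Eq.~\eqref{eq:factor},
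\[
\hat\beta=Vu+V_\perp H_\perp H^+u,\qquad u=G^{-1}y=V^T\beta+sG^{-1}\xi .
\]
Since $H_\perp$ has mean zero, $R=s^2\E\norm{G^{-1}\xi}^2+\E\norm{V_\perp^T\beta}^2+(d-n)\E\norm{H^+u}^2$. Applying Eq.~\eqref{eq:chi} to $X$ and to $H$, we obtain
\begin{equation}\label{eq:over}
R=\frac{s^2n}{d-n-1}+\frac{d-n}{d}+\frac{d-n}{p-n-1}\Big(\frac nd+\frac{s^2n}{d-n-1}\Big)
\ \longrightarrow\ \frac{\alpha_p(\alpha_f-1)}{\alpha_f(\alpha_p-1)}+vs^2 .
\end{equation}
By Eq.~\eqref{eq:algebra}, the limit equals $b+v(b+s^2)$.

\subsection{Interpolation Regime ($n<k$): Bias-Variance Decomposition}\label{app:bias}

Define
\[
K=Z^+X=H^+V^T,\qquad P=WK,\qquad \Pi=KW,\qquad Q=I-\Pi .
\]
Then $\Pi=Z^+Z$ is the orthogonal projection onto the row space of $Z$, and $\Tr P=\Tr\Pi=n$. A prime marks a matrix built from an independent copy $X'$ of $X$ and the same $W$. The mismatch is $T=\E\Tr(\Pi Q')=\E\Tr(Q\Pi')$.

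We have $\E_{\mathcal D}\hat\beta=\bar P\beta$ with $\bar P=\E_{\mathcal D}P$. The entries of $P$ are square integrable by Eq.~\eqref{eq:over} with $s=0$. Moreover, $\bar P$ is symmetric. To see this, write $P=\Sigma X^T(X\Sigma X^T)^{-1}X$ with $\Sigma=WW^T$, and let $O$ be the reflection that reverses one eigenvector of $\Sigma$. Replacing $X$ by $XO$ preserves its distribution and turns $P$ into $OPO$. Thus $\bar P$ commutes with all such reflections and is diagonal in an orthonormal eigenbasis of $\Sigma$. Since $\Tr(PP')=\Tr(\Pi\Pi')$, it follows that
\begin{equation}\label{eq:BT}
B=\frac1d\E\Tr\big[(I-\bar P)^2\big]=\frac{d-2n+\E\Tr(\Pi\Pi')}{d}=\frac{d-n-T}{d}.
\end{equation}

Let a subscript ``$-$'' mark a matrix built from $X$ with its first row removed. We find $T$ by evaluating
\[
S=\E\Tr(WQ_-Q'W^T)
\]
in two ways.

\subsubsection{Leaving Out One Data Point}

Let $z=W^Tx_1$ be the first row of $Z$ and let $D=\norm{Q_-z}^2$. By Eq.~\eqref{eq:dual}, $Z^+e_1=Q_-z/D$. The $n$ rows contribute equally to $T=\E\Tr(ZQ'Z^+)$, and $x_1$ is a standard vector independent of $(W,Q_-,Q')$. These two facts give, respectively,
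\begin{equation}\label{eq:loo}
T=n\,\E\Big[\frac{z^TQ'Q_-z}{D}\Big],\qquad S=\E\big[z^TQ'Q_-z\big].
\end{equation}
Now $1/D=\norm{H^+G^{-1}e_1}^2$ and $\norm{G^{-1}e_1}=\norm{X^+e_1}$. Two applications of Eq.~\eqref{eq:chi} show that
\[
D\sim\chi^2_{d-n+1}\,\chi^2_{p-n+1},
\]
with independent factors. The moments quoted above Eq.~\eqref{eq:chi} then imply that $(d-n)(p-n)/D-1$ has mean square $O(1/n)$. Also, $|z^TQ'Q_-z|\le\norm z^2$, and $\E\norm z^4=d(d+2)p(p+2)$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:S1}
S=\frac{(d-n)(p-n)}{n}\,T+O(n^{3/2}).
\end{equation}

\subsubsection{Integrating by Parts}

Gaussian integration by parts in the entries of $W$ gives
\[
S=\sum_{i,j}\E\big[W_{ij}(WQ_-Q')_{ij}\big]=\sum_{i,j}\E\big[\partial_{ij}(WQ_-Q')_{ij}\big],\qquad \partial_{ij}=\partial/\partial W_{ij}.
\]
Let $J=e_ie_j^T=\partial_{ij}W$. Differentiating $Q=I-Z^T(ZZ^T)^{-1}Z$ gives $\partial_{ij}Q=-KJQ-QJ^TK^T$, and likewise for $Q_-$ and $Q'$. Therefore
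\[
\partial_{ij}(WQ_-Q')=JQ_-Q'-WK_-JQ_-Q'-WQ_-K'JQ'-WQ_-J^TK_-^TQ'-WQ_-Q'J^TK'^T .
\]
To justify the integration by parts, note that $Z_-$ and $Z'$ keep full row rank when their $j$th columns are deleted. Hence $Q_-$ and $Q'$ are smooth functions of $W_{ij}$ on the whole real line. The derivative above is integrable because $K_-$ and $K'$ are square integrable by Eq.~\eqref{eq:chi}.

We sum the five terms using $\sum_{ij}(A_1JA_2)_{ij}=\Tr A_1\Tr A_2$ and $\sum_{ij}(A_1J^TA_2)_{ij}=\Tr(A_2^TA_1)$. The last two terms give $-\Tr(Q'\Pi_-Q_-)$ and $-\Tr(\Pi'Q_-Q')$. Both vanish, since $\Pi_-Q_-=0$ and $Q'\Pi'=0$. With $\Tr(WK_-)=n-1$ and $\Tr Q'=p-n$, the first three give the exact identity
\begin{equation}
S=(d-n+1)\,\E\Tr(Q_-Q')-(p-n)\,\E\Tr(Q_-\Pi').
\end{equation}
The difference $Q_--Q$ is an orthogonal projection of rank one, so replacing $Q_-$ by $Q$ changes each trace by at most $1$. Since $\E\Tr(Q\Pi')=T$ and $\E\Tr(QQ')=p-n-T$,
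\begin{equation}\label{eq:S2}
S=(d-n)(p-n)-(d+p-2n)\,T+O(n).
\end{equation}

\subsubsection{Solution}

Equating Eqs.~\eqref{eq:S1} and~\eqref{eq:S2} and dividing by $(d-n)(p-n)$ yields
\begin{equation}
\Big(\frac1n+\frac1{d-n}+\frac1{p-n}\Big)T=1+O(n^{-1/2}),\qquad\text{so}\qquad T=\frac{n(d-n)(p-n)}{dp-n^2}+O(n^{1/2}).
\end{equation}
By Eq.~\eqref{eq:BT},
\begin{equation}
B=\frac{p(d-n)^2}{d(dp-n^2)}+O(n^{-1/2})\ \longrightarrow\ b .
\end{equation}
This completes the proof of Eq.~\eqref{eq:goal}.

\section{Nonlinear Teachers and the Ridge-less Limit}\label{app:nonlinear}

We now allow any $f$ satisfying Eq.~\eqref{eq:H} and any $0\le\lambda\le1$, and compare the model with that of Appendix~\ref{app:linear}.

\subsection{Nonlinear Label Decomposition}\label{app:labels}

Write $x\cdot\beta=\rho h$ with $\rho=\norm\beta$. Then $h$ is standard normal and independent of $\beta$, and $\rho^2\sim\chi^2_d/d$. The density of $\rho h$ is $g_d(t)=\E[(2\pi\rho^2)^{-1/2}e^{-t^2/2\rho^2}]$. Keeping only $1+|t|\le\rho^2\le2+|t|$ in this average shows that $g_d(t)\ge c_1e^{-c_2|t|}$, with positive constants depending on $d$. Finite label variance therefore implies Eq.~\eqref{eq:H}. In the other direction, $t^2/2\rho^2\ge c|t|-c^2\rho^2/2$ gives, for all large $d$,
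\begin{equation}\label{eq:density}
g_d(t)\le e^{-c|t|}\,\E\big[\rho^{-1}e^{c^2\rho^2/2}\big]\le Ce^{-c|t|}.
\end{equation}
The last step uses Cauchy-Schwarz with $\E\rho^{-2}=d/(d-2)$ and $\E e^{c^2\rho^2}=(1-2c^2/d)^{-d/2}$.

Let $\delta(t)=f(t)/\avg{f'}-t$. Then $y^*(x)=x\cdot\beta+\delta(\rho h)$, with $\avg{h\delta(h)}=0$ and $\avg{\delta^2}=\Delta f$. We claim that
\begin{equation}\label{eq:dilate}
\E\big[(\delta(\rho h)-\delta(h))^2\big]\to0 .
\end{equation}
For a bounded continuous function in place of $\delta$, this holds because $\rho\to1$ in probability. Such functions are dense in $L^2(e^{-c|t|}dt)$, and Eq.~\eqref{eq:density} makes the approximation uniform in $d$, which proves the claim.

Given $\beta$, the variable $\delta(h)$ is uncorrelated with every coordinate of the test input $x$. So, provided $R$ stays bounded (as we show below), Eq.~\eqref{eq:dilate} implies
\begin{equation}\label{eq:reduce}
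\etest=R+s^2+o(1),\qquad \ebias=B+\Delta f+o(1),\qquad \evar=R-B .
\end{equation}
It remains to show that $R$, $B$, and $\etrain$ are within $C\lambda+o(1)$ of their values in Appendix~\ref{app:linear}.

\subsection{Rotating the Training Set}

From now on, $h=X\beta/\rho$ is a standard vector in $\mathbb{R}^n$. The training labels are $y=X\beta+\eta$, with $\eta_a=\delta(\rho h_a)+\varepsilon_a$. Draw an independent standard vector $\xi$, and use $\parallel$ and $\perp$ for components along and orthogonal to $h$. Let $O$ be the reflection of $\mathbb{R}^n$ that exchanges the directions of $\eta_\perp$ and $\xi_\perp$. We take $O=I$ if these directions agree or if $\eta_\perp=0$. In every case, $Oh=h$.

For any $\lambda$, replacing $(X,y)$ by $(OX,Oy)$ changes neither $\hat\beta$ nor the training error. Now condition on $(\beta,W,h,\varepsilon,\xi)$, which determines $O$ and $\eta$. The matrix $X$ maps $\beta/\rho$ to $h$, and its restriction to the orthogonal complement of $\beta$ is still standard. Hence $OX$ and $X$ have the same conditional distribution. Consequently, $R$, $B$, and $\etrain$ are unchanged if we keep $X$ and train on the labels
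\begin{equation}\label{eq:coupling}
X\beta+O\eta=y^\circ+r,\qquad y^\circ=X\beta+s\xi,\qquad r=O\eta-s\xi .
\end{equation}
The labels $y^\circ$ are exactly those of Appendix~\ref{app:linear}.

The remainder $r$ is small. Since $O\eta_\perp$ points along $\xi_\perp$,
\[
\norm r\le\norm{\eta_\parallel}+s\norm{\xi_\parallel}+\big|\norm{\eta_\perp}-s\norm{\xi_\perp}\big|
\le2\norm{\eta_\parallel}+2s\norm{\xi_\parallel}+\big|\norm\eta-s\norm\xi\big| .
\]
By Eq.~\eqref{eq:dilate}, replacing $\eta_a$ by $\delta(h_a)+\varepsilon_a$ changes the right side by $o(\sqrt n)$ in root mean square. After this replacement, the triples $(h_a,\eta_a,\xi_a)$ are independent with one fixed distribution, for which $\E[h_a\eta_a]=\E[h_a\xi_a]=0$ and $\E\eta_a^2=s^2$. By the law of large numbers, the square of the right side divided by $n$ tends to zero in probability. It is also uniformly integrable, being at most $18(\norm\eta^2+s^2\norm\xi^2)/n$, an average of identically distributed integrable variables. Thus
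\begin{equation}\label{eq:r}
\E\norm r^2=o(n).
\end{equation}

\subsection{Stability of the Fit}

For a standard $m\times\ell$ matrix $A$ with $m\ge2$ and $\ell\ge m+4$, and for $t\ge1$, we use the classical bounds
\begin{equation}\label{eq:tails}
\Pr\big[\norm A\ge\sqrt m+\sqrt\ell+t\big]\le e^{-t^2/2},\qquad
\Pr\Big[\norm{A^+}\ge\frac{e\sqrt\ell}{\ell-m+1}\,t\Big]\le t^{-(\ell-m+1)} .
\end{equation}
The first is in Ref.~\onlinecite{DS}. The second is due to Chen and Dongarra~\cite{CD}; see also Propositions~10.4 and~A.3 of Ref.~\onlinecite{HMT}. If $m$ and $\ell-m$ are both of order $n$, then every fixed moment of $\norm A/\sqrt n$ and of $\sqrt n\norm{A^+}$ is bounded for large $n$.

Let $\Lambda=\max(\norm W/\sqrt n,\ n\norm{Z^+})$. For each fixed $q$, each data point $a$, and all large $n$, we claim that
\begin{equation}\label{eq:Lambda}
\E[\Lambda^q\mid\beta,h_a,\varepsilon_a,\xi_a]\le C_q .
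\end{equation}
Indeed, Eq.~\eqref{eq:factor} gives $\norm{Z^+}\le\norm{H^+}\norm{G^+}$. If $k<n$, this is at most $\norm{W^+}\norm{A^+}$, where $A$ is $G$ without row $a$, because $G^TG\succeq A^TA$. If $n<k$, it is at most $\norm{H^+}\norm{A^+}$, where $A$ is the restriction of $X$ to the orthogonal complement of $\beta$, because $GG^T\succeq AA^T$. In each case, both matrices in the bound are standard and independent of the conditioning variables, as is $W$. The two dimensions of each matrix in the bound differ by an amount of order $n$. Equation~\eqref{eq:tails} and Cauchy-Schwarz now give Eq.~\eqref{eq:Lambda}.

Since $\norm r^2\le2\sum_a(\eta_a^2+s^2\xi_a^2)$, Eq.~\eqref{eq:Lambda} gives $\E[\Lambda^8\norm r^2]=O(n)$. Together with Eq.~\eqref{eq:r}, this yields
\begin{equation}\label{eq:weighted}
\E[\Lambda^4\norm r^2]\le\big(\E[\Lambda^8\norm r^2]\ \E\norm r^2\big)^{1/2}=o(n).
\end{equation}

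Finally, let $\hat\beta$ and $\Delta y$ be the estimate and training residual for the labels $y^\circ+r$ at ridge parameter $\mu$. Let $\hat\beta^\circ$ and $\Delta y^\circ$ be those for $y^\circ$ at zero ridge. Each nonzero singular value $\sigma$ of $Z$ satisfies
\[
\frac{\sigma}{\sigma^2+\mu}\le\frac1\sigma,\qquad 0\le\frac1\sigma-\frac{\sigma}{\sigma^2+\mu}\le\frac{\mu}{\sigma^3}.
\]
Since $\mu\le C\lambda n^2$, it follows that
\[
\sqrt n\,\norm{\hat\beta-\hat\beta^\circ}\le\Lambda^2\norm r+C\lambda\Lambda^4\norm{y^\circ},\qquad
\norm{\Delta y-\Delta y^\circ}\le\norm r+C\lambda\Lambda^2\norm{y^\circ}.
\]
Every fixed moment of $\norm{y^\circ}/\sqrt n$ is bounded. By Eqs.~\eqref{eq:r}, \eqref{eq:Lambda}, and~\eqref{eq:weighted}, both right sides therefore have root mean square at most $\sqrt n\,[C\lambda+o(1)]$. Averaging over the training set cannot increase a root mean square, so $\E_{\mathcal D}(\hat\beta-\hat\beta^\circ)$ obeys the same bound as $\hat\beta-\hat\beta^\circ$. By the triangle inequality, $R^{1/2}$, $B^{1/2}$, and $\etrain^{1/2}$ are within $C\lambda+o(1)$ of their values in Appendix~\ref{app:linear}. These values are bounded, so the same holds for the squares, with a larger $C$. Equations~\eqref{eq:goal} and~\eqref{eq:reduce} now give the theorem. \qed

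\end{document}
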